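# The Limit Laws of Standardized Contrast Estimators in Strip-Plot Designs under Uniform Negligibility

Claude

*Autonomous unpublished manuscript*

*Abstract*: We determine all limit laws of the unbiased contrast estimator in a strip-plot design, standardized by its randomization variance, when no single strip or factor level keeps a fixed share of that variance. The potential outcomes, the contrast, and the number and size of the blocks are otherwise arbitrary. The limits need not be infinitely divisible. They are exactly the laws, with variance at most one, of a centred bilinear polynomial in two independent Gaussian–Poisson noises, plus independent centred errors attached to pairs of Poisson points. Each of them occurs with any fixed number of blocks, even when treatments have no effect. The last term cannot be omitted, and so laws of Poisson chaos are not closed under weak convergence. As an application, when all individual assignments have vanishing influence and strict additivity holds, the between-block Student interval for a main effect or interaction contrast is asymptotically valid with a fixed number of blocks, at confidence levels of 92% or more, whether or not the estimator is asymptotically normal.

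*Key words*: Central limit problem; exchangeable array; infinite divisibility; Poisson chaos; potential outcomes; two-sided randomization.

*Mathematics Subject Classification*: 62K15, 60F05, 60E07, 60G09.

**1. Introduction**

A strip-plot design randomizes one factor over the rows of each block and, independently, a second factor over the columns. Field and industrial trials of this kind often have few blocks. An experiment that randomizes the buyers and the sellers of a marketplace has a single, very large block. Alquallaf, Huda and Mukerjee (2018) obtained the randomization variance of the usual contrast estimator and a conservative estimator of that variance. They examined the normal confidence interval by simulation with many small blocks, and left the distribution of the contrast estimator open.

With many small blocks, the estimator is a sum of independent negligible terms, and its possible limits are infinitely divisible (Gnedenko and Kolmogorov, 1954). With a few large blocks, the two randomizations multiply each other, and this theory no longer applies. Our aim is to find the class of laws that takes the place of the infinitely divisible laws.

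Section 2 gives the setup and the negligibility condition, which is the analogue of Feller's condition for sums. Under that condition, Section 3 identifies all limit laws of the standardized estimator. They have two infinitely divisible terms, a series of products, and a term that we call pair noise. We also give conditions that remove these terms, and show that pair noise cannot be absorbed into the others. Section 4 draws a conclusion about confidence intervals with a fixed number of blocks. The main proofs are in the appendix.

The closest earlier work is of three kinds. For a single randomization, normal limits go back to Hoeffding (1951), and infinitely divisible limits to Hájek (1960) and Chen (1978). Tuvaandorj (2024) and Tian, Yang and Ding (2025) treat normal approximation under stratification. For two crossed randomizations with two arms each, Masoero et al. (2026), Sudijono et al. (2026) and Tian, Liu, Shi and Ding (2026) give sufficient conditions for normality. Sudijono et al. describe the analysis of all scaling regimes as a research program. Products of Gaussian variables are known limits under two-way sampling (Menzel, 2021).

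Second, Herry, Malicet and Poly (2024) characterize the limits of bounded-degree polynomials in independent variables that have one fixed law with all moments. They prove that Gaussian chaos of bounded degree is closed in law, and ask for the closure of Poisson chaos. Our results answer that question for bilinear polynomials in two independent Poisson processes. For sparse Bernoulli quadratic forms with coefficients 0 and 1, Bhattacharya, Mukherjee and Mukherjee (2021) found limits built from Poisson integrals and Poisson mixtures.

Third, terms like our pair noise appear in Kallenberg's (1990) representation of exchangeable random measures in the plane. Our division into heavy and light cells parallels the structure in these last two papers. Here the coefficients have arbitrary signs, Gaussian and Poisson components interact, and the inputs are permutations.

**2. Preliminaries**

There are $B\ge1$ blocks, each with $P\ge2$ rows and $Q\ge2$ columns. In each block, the $P$ levels of the first factor are assigned to the rows by a uniform random permutation, and the $Q$ levels of the second to the columns by another. All permutations are independent. Let $Y_b(rc;pq)$ be the potential outcome of unit $rc$ of block $b$ under treatment combination $pq$, let $\bar Y_b(pq)$ be its mean over the block, and let $Y_b^{\rm obs}(pq)$ be the outcome observed under $pq$. For contrast coefficients $l(pq)$, put

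$$\bar\tau_b=\sum_{p,q}l(pq)\bar Y_b(pq),\qquad \hat\tau_b=\sum_{p,q}l(pq)Y_b^{\rm obs}(pq),$$

and let $\bar\tau$ and $\hat\tau$ be their averages over blocks. We assume $\sigma^2={\rm var}(\hat\tau)>0$ and study

$$W=(\hat\tau-\bar\tau)/\sigma .$$

Replicated levels are covered by letting several labels stand for the same level. With $B=1$, this includes two-sided marketplace experiments with any allocation.

A *row cell* is a triple $x=(b,r,p)$. Let $\xi_x$ indicate that row $r$ of block $b$ receives level $p$, in which case we call $x$ *present*. Column cells $y=(b,c,q)$ and their indicators $\eta_y$ are defined likewise. Let $\mu$ give mass $1/P$ to each row cell, and $\nu$ mass $1/Q$ to each column cell. Norms $\|\cdot\|$ of arrays are those of $L^2(\mu)$, $L^2(\nu)$ or $L^2(\mu\times\nu)$, and $\|\cdot\|_{\rm op}$ is the norm of a kernel as an integral operator. A prime marks a column object. Write

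$$S(h)=\sum_x h(x)\left(\xi_x-\tfrac1P\right),\qquad T(h)=\sum_y h(y)\left(\eta_y-\tfrac1Q\right),$$

$$ST(h)=\sum_{x,y}h(x,y)\left(\xi_x-\tfrac1P\right)\left(\eta_y-\tfrac1Q\right).$$

Let $C_1$ centre an array in both $r$ and $p$ within each block, and let $C_2$ do so in $c$ and $q$. Hoeffding's variance formula is $ES(h)^2=P\|C_1h\|^2/(P-1)$. Hence, also for arrays with values in a Euclidean space,

$$E|S(h)|^2\le2\|h\|^2,\qquad E|T(h)|^2\le2\|h\|^2,\qquad E|ST(h)|^2\le4\|h\|^2. \tag{1}$$

Put $z(x,y)=l(pq)Y_b(rc;pq)/(B\sigma)$ if $x$ and $y$ belong to the same block $b$, and $z(x,y)=0$ otherwise. Since $\hat\tau/\sigma=\sum z(x,y)\xi_x\eta_y$,

$$W=S(f)+T(g)+ST(a), \tag{2}$$

where $f=C_1\int z\,d\nu$, $g=C_2\int z\,d\mu$ and $a=C_1C_2z$. The three terms are uncorrelated and correspond to the row, column and interaction strata. Thus

$$\frac{P}{P-1}\|f\|^2+\frac{Q}{Q-1}\|g\|^2+\frac{PQ}{(P-1)(Q-1)}\|a\|^2=1 .$$

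Define the *influences* of cells by

$$w(x)=f(x)^2+\int a(x,y)^2\,d\nu(y),\qquad w'(y)=g(y)^2+\int a(x,y)^2\,d\mu(x).$$

Each integrates to at most one. A *line* of row cells consists of all cells with given $(b,r)$, or of all cells with given $(b,p)$. It represents one strip or one level in one block. The *share* of such a line $\ell$ is $\int_\ell w\,d\mu$. Lines of column cells and their shares are defined in the same way. Let $\theta$ be the largest share of any line.

We consider sequences of designs in which $B$, $P$, $Q$, the contrast and the potential outcomes may all depend on an index $n$, usually suppressed. A sequence is **negligible** if $\theta\to0$.

Some such condition is needed for a meaningful classification. Suppose that $B=1$, the contrast compares two levels of the first factor, and the outcomes vanish except under the first of these levels. Then $W$ can be uniform on any standardized list of $P$ numbers.

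**3. Main results**

*3.1 A class of laws*

Take the following independent objects:

- unit-rate Poisson processes $N=\{u_i\}$ and $N'=\{v_j\}$ on $(0,\infty)$;
- standard normal variables $Z_1,Z_2,\ldots$ and $Z_1',Z_2',\ldots$;
- variables $\omega_{ij}$, each uniform on $[0,1]$.

Let $\mathcal H=\ell^2\oplus L^2(0,\infty)$. For $h=(c,\varphi)\in\mathcal H$, put

$$X(h)=\sum_k c_kZ_k+\int\varphi(u)\{N(du)-du\},$$

and define $X'(h)$ from the primed objects. The laws of the $X(h)$ are precisely the centred infinitely divisible laws with finite variance. We call $h$ *Gaussian* if $\varphi=0$. Now let

$$V=X(h_0)+X'(h_0')+\sum_{k\ge1}\lambda_kX(h_k)X'(h_k')+\sum_{i,j}e(u_i,v_j,\omega_{ij}). \tag{3}$$

Here $h_0,h_0'\in\mathcal H$, the sequences $(h_k)_{k\ge1}$ and $(h_k')_{k\ge1}$ are orthonormal in $\mathcal H$, and $\sum\lambda_k^2<\infty$. The function $e$ is square integrable and satisfies $\int_0^1e(u,v,\omega)\,d\omega=0$. The last sum, the *pair noise*, is the mean square limit of the finite sums over $u_i,v_j\le t$ as $t\to\infty$.

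The four terms are centred and uncorrelated, and

$${\rm var}(V)=\|h_0\|^2+\|h_0'\|^2+\sum_k\lambda_k^2+\|e\|^2 .$$

The map $h\otimes h'\mapsto X(h)X'(h')$ extends to an isometry on $\mathcal H\otimes\mathcal H$. By the singular value decomposition, the third term of (3) is a general element of its range.

Let $\mathcal L$ be the class of laws of variables (3) with variance at most one.

*3.2 Characterization of the limit laws*

**Theorem 1**. (a) *Along any negligible sequence of strip-plot designs, every subsequential limit law of $W$ belongs to $\mathcal L$.*

(b) *Conversely, fix $B\ge1$. Every law in $\mathcal L$ is the limit law of $W$ along a negligible sequence of designs with $B$ blocks in which the treatments have no effect on any unit.*

Since $W$ is tight, part (a) has a uniform version. The Lévy distance from the law of $W$ to $\mathcal L$ tends to zero with $\theta$, uniformly over designs, contrasts and potential outcomes. Part (b) shows that neither between-block additivity nor strict additivity reduces the class.

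The proof explains each term of (3). Call a cell heavy if its influence stays away from zero, and light if its influence vanishes. The heavy cells that are present become the Poisson points. The leading singular functions of $a$ give the products. What remains of $a$ has vanishing operator norm, but it can still contribute in three ways:

- Two heavy cells produce pair noise.
- A heavy cell and the light cells of the other factor produce an error private to that heavy cell.
- The light cells of the two factors together produce an independent infinitely divisible variable.

The last two contributions are absorbed in the linear terms of (3). The main tool for separating the three is Lemma A.4.

*3.3 Conditions that remove terms*

**Theorem 2**. *Suppose that $W$ converges in law along a negligible sequence.*

(a) *If $\|a\|_{\rm op}\to0$, the limit has a representation* (3) *without products.*

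(b) *If $\mu\{w>\epsilon\}\to0$ for every $\epsilon>0$, or if $\nu\{w'>\epsilon\}\to0$ for every $\epsilon>0$, it has one without pair noise. If also $\|a\|_{\rm op}\to0$, the limit is infinitely divisible.*

(c) *If both conditions on influences in* (b) *hold, the limit is the law of $V+R$. Here $V$ has the form* (3) *with $e=0$ and all $h_k,h_k'$ Gaussian, and $R$ is centred, infinitely divisible and independent of $V$. If $\|f\|\to0$, one can take $h_0=0$.*

(d) *If*

$$\max w\to0,\qquad\max w'\to0,\qquad\max|a|\to0, \tag{4}$$

*then $R$ in* (c) *can be taken normal, possibly degenerate, and $EW^4$ is bounded.*

Note that $\mu\{w>\epsilon\}$ is the expected number of present row cells with influence above $\epsilon$.

For an illustration, take $B=1$, $P=Q=n^2$ and

$$l(pq)=1(p\le n,\ q\le n)-n^{-2}. \tag{5}$$

This describes a two-sided experiment that treats a small fraction of each side. Let the treatments have no effect, and let the outcomes vanish outside an $n\times n$ subarray. The numbers of treated rows and columns of that subarray converge to independent Poisson variables $K$ and $K'$ with mean one.

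If the subarray consists of ones, $\hat\tau$ converges in law to $KK'-1$. If it is a Hadamard matrix, its spectral norm is $n^{1/2}$, so every nonempty product of distinct sampled entries has mean $O(n^{-1/2})$. Then $\hat\tau$ converges to a sum of $KK'$ independent random signs, which is pure pair noise.

*3.4 Pair noise cannot be omitted*

Call

$$\sum_i\alpha_i\bar K_i+\sum_j\beta_j\bar K_j'+\sum_{i,j}\gamma_{ij}\bar K_i\bar K_j' \tag{6}$$

a *Poisson form* if the sums are finite, the $K_i$ and $K_j'$ are independent Poisson variables, and bars denote centring.

**Theorem 3**. (a) *The class $\mathcal L$ is the weak closure of the laws of Poisson forms with variance at most one.*

(b) *Let $V^*$ be the sum of $KK'+K+K'$ independent symmetric signs, where $K$ and $K'$ are independent Poisson variables with mean one. The law of $V^*/\sqrt3$ belongs to $\mathcal L$. It is not infinitely divisible, it is not the law of any finite sum of square integrable multiple Poisson integrals, and it has no representation* (3) *with $e=0$.*

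*Proof.* (a) Theorem 1 and a diagonal argument show that $\mathcal L$ is closed. It contains the laws of the stated Poisson forms. These are dense by Step 1 of the proof of Theorem 1(b).

(b) In (3), take no products, $h_0=h_0'=(0,\,1_{(0,1/2]}-1_{(1/2,1]})$ and $e=1(u,v\le1)\,{\rm sign}(\omega-1/2)$. This gives $V^*$, with variance 3.

The characteristic function of $V^*$ is real. Since $V^*$ is even exactly when $K$ and $K'$ are both even, its value at $\pi$ is $\{1+\exp(-2)\}^2/2-1<0$. It therefore has a zero, and $V^*$ is not infinitely divisible.

By Khintchine's inequality, for $k\ge2$,

$$\|V^*\|_{L^k}\le k^{1/2}\|K+1\|_{L^{k/2}}=O(k^{3/2}). \tag{7}$$

Suppose that $V^*$ has the law of a finite sum $M$ of multiple Poisson integrals with highest order $d$. As $M$ is not infinitely divisible, $d\ge2$. The symmetric kernel of order $d$ has nonzero integral over some product of sets of finite measure. Condition on the counts in the disjoint pieces that these sets generate. This averages the kernels over products of the pieces, and so yields a polynomial of degree exactly $d$ in finitely many independent Poisson variables.

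Choose a positive integer vector at which the leading part of this polynomial is nonzero. With probability at least $\exp\{-O(k)\}$, the counts equal $\lfloor k/\log k\rfloor$ times that vector. By Jensen's inequality, $\|M\|_{L^k}$ is then at least a constant times $(k/\log k)^d$ for large $k$, contradicting (7).

Finally, suppose that (3) with $e=0$ has the law of $V^*$. Given everything except $(Z_k)$, the variable is normal. Its law is discrete, so the conditional variance vanishes almost surely, and the variable does not depend on $(Z_k)$. The same holds for $(Z_k')$. It is therefore a sum of Poisson integrals of orders one and two, which has been excluded. □

Thus the closure property of Gaussian chaos proved by Herry, Malicet and Poly (2024) fails for Poisson chaos already in degree two.

Our results concern two crossed factors and standardization by the variance. We do not claim that the representation (3) is unique, and we give no rate of convergence.

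**4. Coverage with a fixed number of blocks**

For $B\ge2$, the variance estimator of Alquallaf, Huda and Mukerjee (2018) is

$$\hat v=\sum_b(\hat\tau_b-\hat\tau)^2/\{B(B-1)\}.$$

It is unbiased when all $\bar\tau_b$ are equal, as under their between-block additivity condition. For fixed $B$, consider the interval $\hat\tau\mp t_\alpha\hat v^{1/2}$, where $t_\alpha$ is the $1-\alpha/2$ quantile of Student's law with $B-1$ degrees of freedom.

We use the following result of Bakirov and Székely (2006), whose application to a few heterogeneous groups is due to Ibragimov and Müller (2010). For $B\ge2$ independent centred normal variables, not all degenerate, Student's statistic exceeds $t_\alpha$ in absolute value with probability at most $\alpha$, provided $\alpha\le0.083$.

**Theorem 4**. *Fix $B\ge2$ and $0<\alpha\le0.08$. Suppose that $\bar\tau_1=\cdots=\bar\tau_B$, that* (4) *holds, and that $\min(\|f\|,\|g\|)\to0$. Then*

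$$\liminf\ \Pr\left(|\hat\tau-\bar\tau|\le t_\alpha\hat v^{1/2}\right)\ge1-\alpha .$$

*Proof.* Lines have mass one, so (4) implies negligibility. The independent variables $W_b=(\hat\tau_b-\bar\tau)/(B\sigma)$ have the form (2), with the arrays restricted to block $b$. The proofs of Theorems 1(a) and 2 apply to each of them. Passing to a subsequence, suppose that $W_b$ converges in law to $V_b$ for every $b$ and, by symmetry, that $\|f\|\to0$.

By Theorem 2(c) and (d), $V_b$ is centred normal given its variables $(Z_k)$. The conditional variance is a nonnegative constant plus the squared norm of an affine function of $(Z_k)$. It is therefore almost surely positive unless $V_b=0$. Bounded fourth moments give $\sum_b{\rm var}(V_b)=1$, so some $V_b$ is not zero.

Now $(\hat\tau-\bar\tau)/\hat v^{1/2}$ is Student's statistic of $W_1,\ldots,W_B$, and it converges in law to that of $V_1,\ldots,V_B$. Apply the Bakirov–Székely bound conditionally, at a level slightly above $\alpha$, and let that level decrease to $\alpha$. □

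Under strict additivity, $Y_b(rc;pq)$ is a unit term plus a treatment term, and the $\bar\tau_b$ are equal. Then $g=0$ for a main effect contrast of the first factor, $f=0$ for one of the second factor, and $f=g=0$ for an interaction contrast. For these contrasts, (4) is the only further condition on the outcomes and the contrast. No condition on $\|a\|_{\rm op}$ is needed, so the limit of $W$ may be far from normal.

**Appendix**

The lemmas are stated for $T$ and hold equally for $S$. Their arrays need not be centred. We identify $\eta$ with the set of present cells, and write $C$ for an absolute constant.

A *swap* $s$ exchanges the levels of two columns in one block. Let $\Delta_s\Psi$ be the resulting change in a function $\Psi(\eta)$, and write $\int\cdots ds$ for $Q^{-1}\sum_s$. On functions of one permutation of $Q$ objects, $-\sum_s\Delta_s$ is self-adjoint, vanishes only on constants, and has least positive eigenvalue $Q$ (Diaconis and Shahshahani, 1981). Since blocks are independent, $-\int\Delta_s\,ds$ has all eigenvalues at least one on centred functions. In particular,

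$${\rm var}(\Psi)\le\tfrac12E\int|\Delta_s\Psi|^2\,ds. \tag{A.1}$$

A swap adds two cells and removes two. Over all swaps, each absent cell is added once and each present cell is removed $Q-1$ times. Hence, for a vector-valued array $h$,

$$\int|\Delta_sT(h)|^2\,ds\le4\|h\|^2+4\sum_y\eta_y|h(y)|^2=8\|h\|^2+4T(|h|^2). \tag{A.2}$$

We also use an elementary fact. If nonnegative functions $w_n$ have bounded integrals, then along a subsequence there are $\delta_n\to0$ with

$$\lim_{m\to\infty}\limsup_{n\to\infty}\int w_n\,1(\delta_n<w_n\le1/m)=0. \tag{A.3}$$

Indeed, make $\int w_n1(w_n\le1/m)$ converge for every integer $m$. The limits decrease in $m$, and it suffices to take $\delta_n=1/m_n$ with $m_n\to\infty$ slowly. Any larger null sequence also satisfies (A.3).

**Lemma A.1**. *For a vector-valued array $h$, $E|T(h)|^4\le C\left(\|h\|^4+\int|h|^4d\nu\right)$.*

*Proof.* Put $M=|T(h)|$, and let $\Gamma$ be the left side of (A.2). Swaps preserve the law of $\eta$, so (A.1) gives

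$${\rm var}(M^2)\le2E(M^2\Gamma)\le\tfrac12EM^4+2E\Gamma^2 .$$

By (1) and (A.2), $EM^2\le2\|h\|^2$ and $E\Gamma^2\le64\|h\|^4+32\int|h|^4d\nu$. The result follows. □

The next lemma detaches a sparse set of cells from the permutations.

**Lemma A.2**. *Let $H$ be a set of column cells with $\nu(H)\le M$ and $\nu(H\cap\ell)\le\vartheta$ for every line $\ell$. Let $\Psi(A,\eta)$ be defined for finite multisets $A$ in $H$, with $|\Psi|\le1$. Suppose that a swap in $\eta$, with $A$ fixed, changes $\Psi$ by at most $\epsilon$. If $\Pi$ is a Poisson process on $H$ with intensity $\nu$, independent of $\eta$, then*

$$|E\Psi(\eta\cap H,\eta)-E\Psi(\Pi,\eta)|\le C_M(\vartheta+\epsilon),$$

*where $C_M$ depends only on $M$.*

*Proof.* We may assume that $H$ is nonempty, so that $1/Q\le\vartheta$. At a total variation cost of at most $M\vartheta$, replace $\Pi$ by a set containing each cell of $H$ independently with probability $1/Q$.

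For $D\subseteq H$, put $\Psi_D(\eta)=\sum_{A\subseteq D}(-1)^{|D\setminus A|}\Psi(A,\eta)$. By Möbius inversion, the two expectations are

$$\sum_D\Pr(D\subseteq\eta)\,E(\Psi_D\mid D\subseteq\eta)\qquad\text{and}\qquad\sum_DQ^{-|D|}E\Psi_D .$$

Consider sets of size $k$. For these, $|\Psi_D|\le2^k$ and $\sum_DQ^{-k}\le M^k/k!$. The sets with two cells on a common line cannot be present, and they contribute at most $k^2M^{k-1}\vartheta/k!$ to $\sum_DQ^{-k}$.

For any other $D$, with $k_b$ cells in block $b$,

$$\Pr(D\subseteq\eta)=\prod_b\{Q(Q-1)\cdots(Q-k_b+1)\}^{-1}.$$

Thus $Q^k\Pr(D\subseteq\eta)$ lies between $1$ and $3^k$, and its reciprocal is at least $1-k^2/Q$. It therefore exceeds one by at most $3^kk^2\vartheta$.

Inserting the cells of $D$ into $\eta$ one at a time, each by at most one swap, produces the conditional law of $\eta$ given $D\subseteq\eta$. Hence $|E(\Psi_D\mid D\subseteq\eta)-E\Psi_D|\le2^kk\epsilon$. Summing these bounds over $k$ completes the proof. □

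The following one-factor result is essentially classical. We prove the form that we need.

**Lemma A.3**. *Let $h$ run through real arrays with bounded norms.*

(a) *If $\max|h|\to0$, then $E\exp\{iT(h)\}-\exp\{-{\rm var}\,T(h)/2\}\to0$.*

(b) *If $\max_\ell\int_\ell h^2d\nu\to0$, every limit law of $T(h)$ is infinitely divisible. It is normal if also $\int h^4d\nu\to0$.*

*Proof.* (a) Fix $\epsilon>0$. Only boundedly many blocks contribute more than $\epsilon$ to $\|h\|^2$. For one block whose term has variance $v>0$, Bolthausen's (1984) theorem bounds the Kolmogorov distance from $N(0,v)$ by $Cv^{-3/2}\int|C_2h|^3d\nu$. Since $\max|C_2h|\le4\max|h|$, this tends to zero when $v$ stays away from zero. When $v\to0$, the assertion for that block is trivial.

The other blocks give independent terms whose fourth moments sum to $O(\epsilon)+o(1)$, by Lemma A.1. Their third absolute moments therefore sum to $O(\epsilon^{1/2})+o(1)$. This bounds, up to a constant, the effect on the characteristic function of replacing them by normal variables. Let $\epsilon\to0$.

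(b) Apply (A.3) to $h^2$. By (1), deleting the cells with $\delta_n<h^2\le1/m$ causes a mean square error that vanishes as $n\to\infty$ and then $m\to\infty$. For fixed $m$, Lemma A.2 replaces the present cells of $H=\{h^2>1/m\}$ by an independent Poisson process. It applies because a swap changes the remaining sum by at most $4\delta_n^{1/2}$. By (a), that remaining sum is asymptotically normal.

The limit is thus a weak limit of convolutions of normal and centred compound Poisson laws, and so is infinitely divisible. If $\int h^4d\nu\to0$, the compound Poisson part has vanishing variance. □

The last lemma concerns a statistic whose array is chosen at random. It shows that, under two smallness conditions, the statistic is nearly independent of every prescribed function of the permutations. The chosen array may be concentrated on a single line, and the statistic need not be close to normal. The proof uses the covariance identity based on the inverse generator, as in the Malliavin–Stein method (Peccati, Solé, Taqqu and Utzet, 2010).

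**Lemma A.4**. *Let $I$ be a finite-valued random index independent of $\eta$, and let $h_I$ be real arrays. Suppose that, for every cell $y$ and every array $\phi$,*

$$E\|h_I\|^2\le M,\qquad Eh_I(y)^2\le\delta,\qquad E\Big(\int h_I\phi\,d\nu\Big)^2\le\kappa^2\|\phi\|^2 .$$

*Put $\Phi_I=\exp\{iT(h_I)\}$. Then, for every complex function $\Psi(\eta)$ with $|\Psi|\le1$,*

$$E_I\big|E_\eta(\Phi_I\Psi)-E_\eta\Phi_I\,E_\eta\Psi\big|\le C\left\{\kappa+(M\delta)^{1/4}+(M\delta)^{1/2}\right\}.$$

*Proof.* Let $\Theta$ be the centred solution of $-\int\Delta_s\Theta\,ds=\Psi-E\Psi$, and put $\gamma_s=\Delta_s\Theta$. The eigenvalue bound gives $E\int|\gamma_s|^2ds\le2$. With $D_s=\Delta_sT(h_I)$,

$$E_\eta\{\Phi_I(\Psi-E\Psi)\}=\tfrac12E_\eta\int\Delta_s\Phi_I\,\gamma_s\,ds=\tfrac12E_\eta\Big[\Phi_I\int\{\exp(iD_s)-1\}\gamma_s\,ds\Big].$$

The quantity to be bounded is therefore at most

$$\tfrac12E_\eta E_I\Big|\int D_s\gamma_s\,ds\Big|+\tfrac14E_\eta\int(E_ID_s^2)\,|\gamma_s|\,ds. \tag{A.4}$$

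We have $E_ID_s^2\le16\delta$, and $E_\eta\int E_ID_s^2\,ds\le8M$ by (A.2). By the Cauchy–Schwarz inequality, the second term of (A.4) is at most $4(M\delta)^{1/2}$.

For the first term, fix $\eta$ and regard $D$ as a kernel in $(I,s)$. Let $\psi(I)$ be real with $E\psi^2=1$, and put $h^\psi(y)=E\{\psi(I)h_I(y)\}$. The third assumption gives $\|h^\psi\|\le\kappa$ by duality. By (A.2),

$$\int\{E_I(\psi D_s)\}^2ds=\int\{\Delta_sT(h^\psi)\}^2ds\le8\kappa^2+4T\{(h^\psi)^2\}.$$

Regard $I\mapsto h_I(y)$ as a vector in the $L^2$ space of $I$, and let $\Xi(y)$ be its tensor square. Then

$$T\{(h^\psi)^2\}=\langle T(\Xi),\psi\otimes\psi\rangle\le|T(\Xi)|,\qquad \|\Xi\|^2=\int\{Eh_I(y)^2\}^2d\nu\le M\delta .$$

Taking the supremum over $\psi$ and using (1), we get $E_\eta\|D\|_{\rm op}^2\le8\kappa^2+4(2M\delta)^{1/2}$. The first term of (A.4) is at most $\frac12(2E_\eta\|D\|_{\rm op}^2)^{1/2}$, which gives the result. □

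**Proof of Theorem 1(a)**. We use only (2), the bounds $\|f\|^2+\|g\|^2+\|a\|^2\le1$ and $EW^2\le1$, and $\theta\to0$. Assume that $W$ converges in law. We pass to further subsequences without comment.

<u>Step 1</u> (truncation): Write the singular value decomposition as $a=\sum_{k\ge1}\lambda_{nk}\,\chi_k\otimes\chi_k'$, with $\lambda_{nk}$ decreasing in $k$. Assume that $\lambda_{nk}\to\lambda_k$ for every $k$, and let $k^*\le\infty$ be the number of positive limits. Choose integers $k_n\le k^*$ tending to $k^*$ so slowly that $\sum_{k\le k_n}|\lambda_{nk}^2-\lambda_k^2|\to0$. Then

$$a_0=\sum_{k>k_n}\lambda_{nk}\,\chi_k\otimes\chi_k'\qquad\text{satisfies}\qquad\|a_0\|_{\rm op}\to0 .$$

Any subsum $\tilde a$ of the decomposition, including $a_0$, satisfies

$$\int\tilde a(x,y)^2d\nu(y)\le w(x),\qquad\int\tilde a(x,y)^2d\mu(x)\le w'(y). \tag{A.5}$$

Put $\chi_0=f$ and $\chi_0'=g$. From now on, indices $k$ do not exceed $k^*$. For each fixed $k$, (A.5) shows that $\chi_k^2$ is eventually at most a constant times $w$, and likewise for $\chi_k'$ and $w'$.

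Choose $\delta_n$ so that (A.3) holds for both $w$ and $w'$. Define the light and heavy row cells by

$$L=\{w\le\delta_n\},\qquad H_m=\{w>1/m\},$$

and define $L'$ and $H_m'$ similarly. Then $\mu(H_m)\le m$, and $\mu(H_m\cap\ell)\le m\theta$ for every line. Assume that $\mu(H_m)$ and $\nu(H_m')$ converge for every $m$.

Form $W_{nm}$ from (2) by deleting the singular terms with $m<k\le k_n$, and then deleting all cells outside $H_m\cup L$ and $H_m'\cup L'$. By (1), (A.3) and (A.5),

$$\lim_m\limsup_nE(W-W_{nm})^2=0. \tag{A.6}$$

<u>Step 2</u> (heavy cells become Poisson points): Fix $m$ and $t$. The coefficient in $W_{nm}$ of a cell $y\in L'$ is a function of $\xi$ with mean square at most $2\delta_n$. With the present heavy column cells held fixed, a column swap therefore changes $E_\xi\exp(itW_{nm})$ by at most $4|t|(2\delta_n)^{1/2}$. By Lemma A.2, we may replace $\eta\cap H_m'$ by an independent Poisson process $\Pi'$, at a cost $o(1)$ in the characteristic function.

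After this replacement, the coefficient of a cell $x\in L$ still has mean square at most $2\delta_n$. So we may likewise replace $\xi\cap H_m$ by a Poisson process $\Pi$. Now $\Pi,\Pi',\xi,\eta$ are independent. Put

$$A_k=\sum_{x\in\Pi}\chi_k(x)-\int_{H_m}\chi_k\,d\mu,\qquad U_k=S(\chi_k1_L),\qquad\zeta_x=T\{a_0(x,\cdot)1_{L'}\},$$

define $A_k',U_k',\zeta_y'$ symmetrically, and let $R_n=ST(a_01_{L\times L'})$. The modified $W_{nm}$ equals

$$\begin{aligned}&(A_0+U_0)+(A_0'+U_0')+\sum_{1\le k\le m}\lambda_{nk}(A_k+U_k)(A_k'+U_k')\\&\qquad+\sum_{x\in\Pi,\,y\in\Pi'}a_0(x,y)+\sum_{x\in\Pi}\zeta_x+\sum_{y\in\Pi'}\zeta_y'+R_n+o_p(1).\end{aligned} \tag{A.7}$$

The $o_p(1)$ term collects the compensators involving $a_0$. They vanish because $\|\int_{H_m}a_0(x,\cdot)\,d\mu(x)\|\le m^{1/2}\|a_0\|_{\rm op}$, and similarly for $H_m'$.

<u>Step 3</u> (asymptotic independence): We have $R_n=T(h_\xi)$, where

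$$h_\xi(y)=S\{a_0(\cdot,y)1_L\}\,1_{L'}(y).$$

By (1) and (A.5), Lemma A.4 applies with $I=\xi$, $M=2$, $\delta=2\delta_n$ and $\kappa^2=2\|a_0\|_{\rm op}^2$. Put $\phi_\xi(t)=E_\eta\exp(itR_n)$. For fixed $t$, and uniformly over functions $\Psi(\xi)$ and $\Psi'(\eta)$ bounded by one,

$$E\{\exp(itR_n)\Psi\Psi'\}=E\{\phi_\xi(t)\Psi\}\,E\Psi'+o(1).$$

Interchanging the factors and taking $\Psi'=1$ gives $E\{\phi_\xi(t)\Psi\}=E\phi_\xi(t)\,E\Psi+o(1)$, again uniformly. Consequently

$$E|\phi_\xi(t)-E\exp(itR_n)|\to0, \tag{A.8}$$

$$E\{\exp(itR_n)\Psi\Psi'\}=E\exp(itR_n)\,E\Psi\,E\Psi'+o(1). \tag{A.9}$$

Next consider the $\zeta_x$. If $\mu(H_m)\to0$, then $\Pi$ is empty with probability tending to one. Otherwise, condition on the number of its points. These points are independent and uniform on $H_m$. Lemma A.4 applies with $I$ one of them, $h_I=a_0(I,\cdot)1_{L'}$, and

$$(M,\delta,\kappa^2)=(1,\ \delta_n,\ \|a_0\|_{\rm op}^2)/\mu(H_m).$$

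Apply it to the points in turn, conditioning each time on the others. It follows that, given $\Pi$, the joint characteristic function of the $\zeta_x$ and the vector $(U_k')_{k\le m}$ differs from the product of their characteristic functions by a term whose mean absolute value tends to zero. Here we use that the expected number of points is at most $m$. The same holds for the $\zeta_y'$ and $(U_k)_{k\le m}$.

Given $\Pi$ and $\Pi'$, the first group depends only on $\eta$ and the second only on $\xi$, so (A.9) separates $R_n$ from both. Now (A.7) is a polynomial, with convergent coefficients, in the $A_k$, $A_k'$, $U_k$, $U_k'$, the three sums in its second line, and $R_n$. This vector is tight. We have shown that its characteristic function changes by $o(1)$ if we make the following replacement:

- $(U_k)$, $(U_k')$, $R_n$, $\Pi$ and $\Pi'$ are made independent;
- each point $x$ or $y$ receives its own independent draw from the law of $\zeta_x$ or $\zeta_y'$.

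The replacement therefore leaves the limit law of (A.7) unchanged.

<u>Step 4</u> (the light terms): For fixed $k$, $\max|\chi_k1_L|\to0$. Assume that the covariances of the $U_k$ converge. By Lemma A.3(a), the $U_k$ converge jointly to centred normal variables, which can be written as $\sum_jc_{kj}Z_j$ with $c_k\in\ell^2$. The same holds for the $U_k'$.

Assume also that $R_n$ converges in law to $R$. Bounded second moments make $R$ centred with finite variance. We show that it is infinitely divisible. Let $\ell$ be a column line with share $\theta_\ell$. Apply Lemma A.1 to the $L^2(\nu)$-valued array $x\mapsto1_L(x)\,a_0(x,\cdot)1_{\ell\cap L'}$. By (A.5),

$$E\Big(\int_\ell h_\xi^2\,d\nu\Big)^2\le C(\theta_\ell^2+\delta_n\theta_\ell).$$

The shares of the column lines sum to at most two. Hence $\max_\ell\int_\ell h_\xi^2d\nu\to0$ in probability. Also, $\|h_\xi\|^2\le4$ with probability at least one half.

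By these facts and (A.8), we can select one value of $\xi$ for each large $n$ so that $\|h_\xi\|^2\le4$, the largest line integral tends to zero, and $\phi_\xi(t)\to E\exp(itR)$ for every rational $t$. For these fixed arrays, $T(h_\xi)$ converges in law to $R$. Lemma A.3(b) gives the claim.

<u>Step 5</u> (the heavy terms): Divide the heavy row cells into layers $H_d\setminus H_{d-1}$, $d\ge1$, where $H_0$ is empty. Let $\rho_d$ be the limiting mass of layer $d$. A layer with $\rho_d=0$ can be ignored: it has no points with probability tending to one, and its compensators vanish by the Cauchy–Schwarz inequality.

For each remaining layer $d$ and each $i\ge1$, independently draw a uniform cell $x_i^d$ of that layer, together with a variable $\zeta_i^d$ from the law of $\zeta_x$ at that cell. Do the same for columns. Let $M_{ij}$ be the countable vector that lists, over all $d,d',k$,

$$a_0(x_i^d,y_j^{d'}),\qquad\chi_k(x_i^d),\qquad\zeta_i^d,\qquad\chi_k'(y_j^{d'}),\qquad\zeta_j'^{\,d'}.$$

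Each coordinate has bounded second moment, so we may assume that the array $(M_{ij})$ converges in law. The limit is invariant under separate permutations of $i$ and $j$. Moreover, two subarrays that share neither a row index nor a column index are independent.

By the Aldous–Hoover theorem (Aldous, 1981; Kallenberg, 2005, Chapter 7), an array in a Borel space with these two properties has the law of $\{\Lambda(u_i,v_j,\omega_{ij})\}$, for a measurable $\Lambda$ and independent uniform arguments. Coordinates that do not vary with $j$ are then functions of $u_i$ alone, and those that do not vary with $i$ are functions of $v_j$ alone. Denote the coordinates, in the order listed, by

$$e_{dd'}(u,v,\omega),\qquad\varphi_{kd}(u),\qquad\psi_d(u),\qquad\varphi'_{kd'}(v),\qquad\psi'_{d'}(v).$$

First moments converge by uniform integrability. Thus $\int\psi_d=0$, and the integral of $\chi_k$ over layer $d$ tends to $\rho_d\int\varphi_{kd}$.

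We next show that $\bar e=\int e_{dd'}\,d\omega$ vanishes. Put $a_{ij}=a_0(x_i^d,y_j^{d'})$, and let $\beta$ clip its argument to a bounded symmetric interval. Conditioning on the second row cell and the second column cell gives

$$E\{a_{11}\,\beta(a_{12})\,\beta(a_{21})\,\beta(a_{22})\}=O(\|a_0\|_{\rm op})\to0 .$$

By uniform integrability, the same expectation for the limit array is zero. The product of the four unclipped limit entries is integrable, because $\int|e_{dd'}|\,d\omega$ is a square integrable kernel. Removing the clipping by dominated convergence gives ${\rm tr}\{(\bar e\bar e^*)^2\}=0$. Hence $\bar e=0$.

Lay intervals of lengths $\rho_d$ end to end on $(0,\infty)$, and do the same for columns. Rescale the above functions to these intervals, and set them to zero elsewhere. This gives functions $e,\varphi_k,\psi,\varphi_k',\psi'$, which are square integrable by Fatou's lemma. Put $h_k=(c_k,\varphi_k)$ and $h_k'=(c_k',\varphi_k')$. By (1) and Fatou's lemma,

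$$\Big\|\sum_{k\ge1}t_kh_k\Big\|^2\le3\sum_kt_k^2$$

for finite sums, and likewise for the $h_k'$. Therefore $\sum_{k\ge1}\lambda_kh_k\otimes h_k'$ converges in $\mathcal H\otimes\mathcal H$, and we may define

$$V=X\{h_0+(0,\psi)\}+X'\{h_0'+(0,\psi')\}+\sum_{k\ge1}\lambda_kX(h_k)X'(h_k')+\sum_{i,j}e(u_i,v_j,\omega_{ij})+R, \tag{A.10}$$

where $u_i$ and $v_j$ are again the Poisson points of Section 3.1, and $R$ is independent of the rest.

For fixed $m$, the process $\Pi$ can be built by taking independent Poisson numbers of the $x_i^d$ for $d\le m$, using different indices $i$ for different layers. The same holds for $\Pi'$. These numbers converge in law. By Steps 3 and 4, $W_{nm}$ thus converges in law to the variable $V_m$ obtained from (A.10) by keeping only $k\le m$ and the first $m$ layers on each side.

Restriction to the first $m$ layers, together with the Gaussian part, is an orthogonal projection. The isometries of Section 3.1 therefore give $V_m\to V$ in mean square. With (A.6), this shows that $W$ converges in law to $V$.

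It remains to put (A.10) in the form (3). The variable $R$ can be written as $X(h)$ for an independent copy of $(N,(Z_k))$. Two independent copies of this noise can be relabelled as one, so $R$ can be absorbed into the first term. A singular value decomposition makes the vectors in the third term orthonormal. Finally, ${\rm var}(V)\le1$ by Fatou's lemma. □

**Proof of Theorem 1(b)**. Let $V$ be as in (3), with variance at most one.

<u>Step 1</u> (approximation by Poisson forms): We first find Poisson forms that converge in law to $V$ and whose variances converge to ${\rm var}(V)$. By mean square approximation, we may assume that:

- only finitely many products and normal variables occur;
- all functions vanish when $u$ or $v$ exceeds some $t_0$;
- they are constant in $u$ and $v$ on the intervals of an equally spaced grid;
- $e$ is bounded.

Each normal variable can be approximated by a standardized Poisson variable with large mean, which leaves the variance unchanged. So we may assume that $V$ is a Poisson form $V_0$ plus the pair noise.

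Refine the grid on $(0,t_0]$ into $J$ equal intervals, with counts $K_i$ and $K_j'$. Let $\gamma_{ij}$ be the value of $e$ on the $(i,j)$th square at an independent uniform value of $\omega$. Given $\gamma$,

$$V_J=V_0+\sum_{i,j}\gamma_{ij}\bar K_i\bar K_j'$$

is a Poisson form. Its conditional variance tends to ${\rm var}(V)$ in probability as $J\to\infty$, by the law of large numbers. As the $\gamma_{ij}$ are independent and centred, replacing $\bar K_i\bar K_j'$ by $K_iK_j'$ causes a mean square error $O(1/J)$.

Take two independent copies of all the Poisson variables, with a common $\gamma$. With probability $1-O(1/J)$, no interval on either side contains two points of the pooled copies. On this event, distinct pairs of points use distinct $\gamma_{ij}$. The two versions of $V_J$ therefore converge jointly in law to independent copies of $V$.

It follows that $E\{\exp(itV_J)\mid\gamma\}\to E\exp(itV)$ in mean square, for every $t$. Suitable fixed values of $\gamma$ now give the required forms.

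We can also make the variances exactly one. Add $\{(1-{\rm var}\,V)/\rho\}^{1/2}\bar K$, where $K$ is a new Poisson variable with mean $\rho\to0$. This term tends to zero in probability. Then rescale by a factor tending to one.

<u>Step 2</u> (realization by designs): By a diagonal argument, it suffices to obtain each Poisson form (6) of unit variance as a limit. Up to a constant, write it as

$$\sum_i\tilde\alpha_iK_i+\sum_j\tilde\beta_jK_j'+\sum_{i,j}\gamma_{ij}K_iK_j', \tag{A.11}$$

where $K_i$ and $K_j'$ have positive means $\rho_i$ and $\rho_j'$.

Take $P=Q=n^2$ and the contrast (5). In block 1, choose disjoint classes of $\lceil n\rho_i\rceil$ rows and of $\lceil n\rho_j'\rceil$ columns. The remaining rows and columns form classes numbered zero, and all coefficients with a zero index are zero. Give a unit in row class $i$ and column class $j$ the outcome

$$\gamma_{ij}+(\tilde\alpha_i+\tilde\beta_j)/n$$

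under every treatment. Let all outcomes in the other blocks be zero.

Then $\bar\tau=0$. Up to a constant, $B\hat\tau$ equals (A.11), with $K_i$ and $K_j'$ replaced by the numbers of rows and columns in each class that receive a level at most $n$. These hypergeometric counts converge, with all moments, to the required independent Poisson variables. Thus $B\sigma\to1$, and $W$ has the required limit.

By symmetry, each line of block 1 has the same share as at least a constant times $n$ mutually disjoint lines. Hence $\theta=O(1/n)$. □

**Proof of Theorem 2**. We read off the terms of (A.10).

In (a), $k^*=0$. In (b), all layers on one side have limiting mass zero, so $e=0$. If also $k^*=0$, only independent infinitely divisible terms remain. In (c), all layers on both sides have limiting mass zero, so only the Gaussian terms and $R$ remain. Moreover, $c_0=0$ if $\|f\|\to0$.

For (d), take $\delta_n\ge\max(\max w,\max w')$, so that every cell is light. By (A.5), $|\lambda_{nk}\chi_k(x)\chi_k'(y)|\le\delta_n/\lambda_{nk}$. We can therefore let $k_n$ grow so slowly that $\max|a_0|\to0$. Lemma A.1, applied for each $y$, gives

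$$E\int h_\xi^4\,d\nu\le C\int\left(w'^2+w'\max a_0^2\right)d\nu\to0 .$$

The values of $\xi$ in Step 4 can thus be selected to satisfy $\int h_\xi^4d\nu\to0$ as well, and Lemma A.3(b) shows that $R$ is normal.

Finally, Lemma A.1 bounds the fourth moments of $S(f)$ and $T(g)$. Applying it first to $\eta$ and then to $\xi$ gives

$$E\{ST(a)\}^4\le C\Big(\|a\|^4+\int w^2d\mu+\int w'^2d\nu+\iint a^4\,d\mu\,d\nu\Big),$$

which is bounded under (4). □
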